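# THE k-DENSITY AND THE QUOTIENT SPECTRUM OF WEIGHTED GRAPHS WITH CLUSTERED SPECTRAL REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the positive eigenvalues of the weighted Laplacian of a connected graph. Suppose that the optimal $k$-dimensional representatives of the vertices fall into $k$ clusters of diameter at most $\varepsilon<1$. We prove that the $k$-density (minimum normalized cut) is at most $(1-\varepsilon)^{-1}\sum_{j=1}^{k-1}\lambda_j$. For every $k$, both the constant and the threshold $1$ are best possible. The theorem of Bolla and Molnár-Sáska required $\varepsilon\le1/\sqrt{2k}$ and had a larger constant, depending on the smallest cluster volume. Under the same condition $\varepsilon<1$ we also compare the eigenvalues one by one: contracting the clusters multiplies each of $\lambda_1,\dots,\lambda_{k-1}$ by a factor between $1$ and $(1+C\varepsilon)/(1-\varepsilon)$, where $C$ is an absolute constant. Nothing is assumed about $k$, the cluster volumes or a spectral gap.

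## 1. Introduction

Throughout, $G=(V,\mathbf W)$ is a connected graph on $V=\{1,\dots,n\}$ with symmetric, nonnegative edge weights and no loops, scaled so that $\sum_{i,j}w_{ij}=1$. The degrees $d_i=\sum_jw_{ij}$ form the diagonal matrix $\mathbf D$. The weighted Laplacian $\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $\mathbf u_j$. We regard $\varphi_j=\mathbf D^{-1/2}\mathbf u_j$ as a function on $V$, with $\varphi_0=1$. For a fixed $2\le k<n$, put

$$\mathbf x_i=(\varphi_0(i),\dots,\varphi_{k-1}(i))^T,\qquad \Lambda=\lambda_1+\dots+\lambda_{k-1}.$$

The $\mathbf x_i$ are the optimal $k$-dimensional representatives of the vertices. If $\lambda_{k-1}=\lambda_k$, any choice of eigenvectors is allowed.

For a partition $P_k=(V_1,\dots,V_k)$ into nonempty clusters, the volumes and the diameters are

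$$p_a=\sum_{i\in V_a}d_i,\qquad \varepsilon_a=\max_{i,j\in V_a}\|\mathbf x_i-\mathbf x_j\|.$$

We set $\varepsilon=\max_a\varepsilon_a$ and $\bar\varepsilon=(\sum_ap_a\varepsilon_a^2)^{1/2}$, so that $\bar\varepsilon\le\varepsilon$. We consider the following questions.

**(a)** *The $k$-density.* With $w(A,B)=\sum_{i\in A}\sum_{j\in B}w_{ij}$, let

$$\rho(P_k)=\sum_{a<b}\Big(\frac1{p_a}+\frac1{p_b}\Big)w(V_a,V_b),\qquad \rho_k=\min_{P_k}\rho(P_k).$$

Bolla and Molnár-Sáska [5, Theorem 4.1] showed that $\Lambda\le\rho_k$. For well-separated clusters with $\varepsilon\le\min\{1/\sqrt{2k},\sqrt{2p_{\min}}\}$, where $p_{\min}=\min_ap_a$, they obtained

$$\rho_k\le c^2\Lambda,\qquad c=\Big(1-\frac{\varepsilon}{\sqrt{2p_{\min}}}\Big)^{-1}.\tag{1.1}$$

The condition becomes more restrictive as $k$ grows, and a single small cluster can make $c$ large.

**(b)** *Estimates for arbitrary graphs.* The higher-order Cheeger inequalities of [12] and [14] need no condition on the representatives. Their optimal form, due to Li [13] (who reports an independent proof by Lau), yields $\rho_k=O(k\sqrt{\lambda_{k-1}\log k})$. These bounds involve the square root of an eigenvalue, so they do not bound $\rho_k/\Lambda$. The improved Cheeger inequalities of [11] are linear when a higher eigenvalue is bounded away from zero. Like (1.1), our results are conditional, and they do not replace those of [13].

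**(c)** *The quotient graph* (Section 2). Contracting the clusters gives a graph on $k$ vertices, with loops, whose weights are $w(V_a,V_b)$. Let $0=\mu_0<\mu_1\le\dots\le\mu_{k-1}$ be the eigenvalues of its weighted Laplacian. Then $\rho(P_k)=\sum_j\mu_j$, and $\lambda_j\le\mu_j$ by interlacing [9]. Reverse estimates for Markov chains [7], [10] use the $L_2$-distance of the eigenvectors from step functions, and their error terms do not scale with $\lambda_j$. Loukas [15] obtains multiplicative estimates for the combinatorial Laplacian, assuming that averaging over the clusters changes the low eigenvectors little in the energy norm.

**(d)** *The sharp form of* (1.1) (Section 3). If $\bar\varepsilon<1$, in particular if $\varepsilon<1$, then

$$\rho_k\le\rho(P_k)\le\frac{\Lambda}{1-\bar\varepsilon}.$$

As $p_{\min}\le1/2$, this constant is at most $c$ whenever (1.1) applies. For each $k$ it is the best constant in terms of $\bar\varepsilon$, and $(1-\varepsilon)^{-1}$ is the best in terms of $\varepsilon$.

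**(e)** *Individual eigenvalues* (Section 4). If $\varepsilon<1$, then with an absolute constant $C$,

$$\lambda_j\le\mu_j\le\frac{1+C\min\{\varepsilon,\sqrt{\lambda_{k-1}/\lambda_k}\}}{1-\varepsilon}\,\lambda_j\qquad(j=1,\dots,k-1).$$

A bound on the sum gives no relative control of eigenvalues much smaller than $\lambda_{k-1}$. The present bound holds however many orders of magnitude the eigenvalues span.

The new results are **(d)** and **(e)**. The classical ideas behind their proofs are credited where they are used.

## 2. Conditional expectation and the quotient graph

Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_id_if(i)g(i)$. We write $\|f\|$, $\|f\|_q$ and $\operatorname{sd}(f)$ for the $L_2$-norm, the $L_q$-norm and the standard deviation with respect to the distribution $(d_i)$. The operator $L=\mathbf I-\mathbf D^{-1}\mathbf W$ is self-adjoint, $L\varphi_j=\lambda_j\varphi_j$, and

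$$\mathcal E(f,g):=\langle Lf,g\rangle=\sum_{i<j}w_{ij}(f(i)-f(j))(g(i)-g(j)),\qquad \mathcal E(f):=\mathcal E(f,f).$$

Let $\mathcal H$ be the span of $\varphi_0,\dots,\varphi_{k-1}$, and let $\Pi$ be the orthogonal projection onto it. Let $\chi_a$ be the indicator of $V_a$, and let $\mathcal S$ be the span of the $\chi_a$. Its elements are called step functions. The orthogonal projection $J$ onto $\mathcal S$ is the conditional expectation given the cluster.

The $\mu_j$ are the eigenvalues of $JL$ on $\mathcal S$. Computing the trace in the orthogonal basis $(\chi_a)$ gives

$$\sum_{j=1}^{k-1}\mu_j=\sum_a\frac{\mathcal E(\chi_a)}{p_a}=\rho(P_k).\tag{2.1}$$

Put $\operatorname{osc}_af=\max_{i,j\in V_a}|f(i)-f(j)|$. Every $h\in\mathcal H$ has the form $h(i)=\mathbf v^T\mathbf x_i$, and $\operatorname{sd}(h)$ is the length of $\mathbf v$ without its first coordinate. The first coordinate of $\mathbf x_i$ is constant, so

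$$\operatorname{osc}_ah\le\varepsilon_a\operatorname{sd}(h)\qquad(h\in\mathcal H).\tag{2.2}$$

If a random variable $Z$ takes values in $[m,m+\ell]$ and has mean $m+x$, then $\mathrm E(Z-m)(m+\ell-Z)\ge0$. This gives the Bhatia–Davis inequality [3],

$$\operatorname{Var}Z\le x(\ell-x)\le\ell^2/4.\tag{2.3}$$

Applying it on every cluster, we get

$$\|h-Jh\|\le\tfrac12\bar\varepsilon\operatorname{sd}(h)\qquad(h\in\mathcal H).\tag{2.4}$$

Whenever $J$ is injective on $\mathcal H$, it maps $\mathcal H$ onto $\mathcal S$, and we denote the inverse by $R:\mathcal S\to\mathcal H$. By (2.4) this is the case if $\varepsilon\le1$. Then the identity $\operatorname{sd}(h)^2=\operatorname{sd}(Jh)^2+\|h-Jh\|^2$ shows, for $z\in\mathcal S$ and $\gamma=2/\sqrt3$, that

$$\operatorname{sd}(Rz)\le\gamma\|z\|,\qquad \operatorname{osc}_aRz\le\gamma\varepsilon\|z\|,\qquad \|Rz-z\|_\infty\le\gamma\varepsilon\|z\|.\tag{2.5}$$

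The last inequality holds because $z$ consists of the cluster means of $Rz$. By treating real and imaginary parts separately, (2.2), (2.4) and (2.5) extend to complex-valued functions.

Finally, let $\bar{\mathbf x}_a$ be the weighted center of the representatives of $V_a$, and put

$$\mathbf A_a=\sum_{i\in V_a}d_i(\mathbf x_i-\bar{\mathbf x}_a)(\mathbf x_i-\bar{\mathbf x}_a)^T,\qquad \nu_{ab}=\Big\|\sum_{c\ne a,b}\mathbf A_c\Big\|,$$

using the spectral norm. For $h\in\mathcal H$ we have

$$\sum_{c\ne a,b}\sum_{i\in V_c}d_i(h-Jh)(i)^2\le\nu_{ab}\operatorname{sd}(h)^2,\tag{2.6}$$

and (2.3) gives $\|\mathbf A_c\|\le p_c\varepsilon_c^2/4$. The number $\sum_a\operatorname{tr}\mathbf A_a$ is the $k$-variance of $P_k$, the objective function of the weighted $k$-means algorithm (see [4]).

## 3. The k-density and the sum of the eigenvalues

The proof of (1.1) compares distances between representatives. We use the eigenvalue equation instead, which gives an exact formula for $\Lambda$ involving only the inter-cluster edges. The functions $R\chi_a$ serve as smoothed cluster indicators. Similar bases of $\mathcal H$ are used in Perron cluster analysis [6].

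**Theorem 3.1.** *Let $G$ be connected and let $P_k$ be a $k$-partition. Suppose that $0\le\theta<1$ and that, for all $a\ne b$,*

$$\nu_{ab}<1,\qquad p_a\varepsilon_a^2+p_b\varepsilon_b^2\le\theta^2(1-\nu_{ab}).\tag{3.1}$$

*Then*

$$\Lambda\le\rho_k\le\rho(P_k)\le\frac{\Lambda}{1-\theta}.$$

*If $\bar\varepsilon<1$, one may take $\theta=\bar\varepsilon$.*

*Proof. Lower bound.* This is the known part [5]. It follows from (2.1) and $\lambda_j\le\mu_j$, applied to an optimal partition.

*Upper bound.* Suppose that $h\in\mathcal H$ and $Jh=0$. By (2.2), (2.3), (2.6) and (3.1),

$$\|h\|^2=\|h-Jh\|^2\le\Big(\nu_{12}+\frac{1-\nu_{12}}4\Big)\|h\|^2,$$

so $h=0$. Hence $R$ exists.

Put $h_a=R\chi_a$. The operator $JLR$ on $\mathcal S$ is similar to the restriction of $L$ to $\mathcal H$. Therefore its trace is $\Lambda$, that is,

$$\Lambda=\sum_a\frac{\mathcal E(\chi_a,h_a)}{p_a}=\sum_{a<b}\sum_{i\in V_a}\sum_{j\in V_b}w_{ij}\big(g_{ab}(i)-g_{ab}(j)\big),\qquad g_{ab}=\frac{h_a}{p_a}-\frac{h_b}{p_b}.\tag{3.2}$$

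Fix $a<b$, and write $g=g_{ab}$ and $s^2=1/p_a+1/p_b$. It suffices to show that

$$g(i)-g(j)\ge(1-\theta)s^2\qquad(i\in V_a,\ j\in V_b).\tag{3.3}$$

We have $Jg=\chi_a/p_a-\chi_b/p_b$. Thus $g$ has mean zero and $\|Jg\|=s$. Put

$$N=\|g\|,\qquad x=\frac1{p_a}-\min_{V_a}g,\qquad y=\max_{V_b}g+\frac1{p_b}.$$

By (2.2), $0\le x\le N\varepsilon_a$ and $0\le y\le N\varepsilon_b$. Hence

$$Q=p_ax(N\varepsilon_a-x)+p_by(N\varepsilon_b-y)$$

is nonnegative. We estimate $\|g-Jg\|^2$ by (2.3) on $V_a$ and $V_b$, and by (2.6) on the other clusters. This gives $N^2\le s^2+Q+\nu_{ab}N^2$. Consequently,

$$\begin{aligned}
p_ax^2+p_by^2+Q&=N(p_a\varepsilon_ax+p_b\varepsilon_by)\le N^2(p_a\varepsilon_a^2+p_b\varepsilon_b^2)\\
&\le\theta^2(1-\nu_{ab})N^2\le\theta^2s^2+Q.
\end{aligned}$$

Cancelling $Q$ and applying the Cauchy–Schwarz inequality, we obtain

$$x+y\le s\,(p_ax^2+p_by^2)^{1/2}\le\theta s^2.$$

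Since $g(i)-g(j)\ge s^2-x-y$, this proves (3.3). Now (3.2) gives $\Lambda\ge(1-\theta)\rho(P_k)$.

Finally, let $\bar\varepsilon<1$ and $q=p_a\varepsilon_a^2+p_b\varepsilon_b^2$. Then $\nu_{ab}\le(\bar\varepsilon^2-q)/4<1$, so $q+\bar\varepsilon^2\nu_{ab}\le\bar\varepsilon^2$. This is (3.1) with $\theta=\bar\varepsilon$. □

Condition (3.1) also admits large diameters. If all volumes are $1/k$ and $\|\sum_a\mathbf A_a\|\le1/2$, we may take $\theta=2\varepsilon/\sqrt k$ whenever $\varepsilon<\sqrt k/2$. In the same situation (1.1) requires $\varepsilon\le1/\sqrt{2k}$.

**Proposition 3.2.** *For every $k\ge2$ and $0<t<1$ there is a sequence of connected graphs with $k$-partitions along which*

$$\varepsilon\to t,\qquad \bar\varepsilon\to t,\qquad \frac{\rho_k}{\Lambda}\to\frac1{1-t},$$

*while $\lambda_{k-1}/\lambda_k$ and the $k$-variance tend to zero.*

*Proof.* Put $r=t/(2(1-t))$, fix an integer $m\ge r$, and let $\eta\to0$. Take a path with consecutive edge weights

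$$1,\ \underbrace{\eta m/r,\dots,\eta m/r}_{m},\ \eta,\ \underbrace{\eta m/r,\dots,\eta m/r}_{m},\ 1,$$

together with $k-2$ isolated edges of weight $\eta$. Normalize the weights by dividing by $Z=4+O(\eta)$. The clusters are the two halves of the path and the isolated edges. We first study this graph, which has $k-1$ components.

Every $k$-partition cuts some edge, and $1/p_a+1/p_b\ge4$. Therefore $\rho_k\ge4\eta/Z$.

Let $\psi$ be $1$ at both endpoints of the first edge, $-1$ at both endpoints of the last edge, harmonic at the other vertices of the path, and $0$ off the path. It does not depend on $\eta$. The three light sections of the path have resistances in the ratio $r:1:r$. So $\psi$ drops by $2r/(2r+1)=t$ along each half, and

$$\mathcal E(\psi)=4(1-t)\eta/Z,\qquad \|\psi\|\to1.$$

By symmetry $\psi$ has mean zero on the path. Thus $\lambda_0=\dots=\lambda_{k-2}=0$ and

$$0<\Lambda=\lambda_{k-1}\le(1+o(1))(1-t)\,4\eta/Z.$$

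The transition matrix of the path converges to that of a chain with two closed classes, the two heavy edges. Hence exactly two eigenvalues of the path tend to zero, and $\lambda_k$ stays bounded away from zero.

Normalize the eigenfunction belonging to $\lambda_{k-1}$ in the maximum norm. Each of its limit points is harmonic for the limiting chain and takes opposite values on the two heavy edges, so it is $\pm\psi$. As $\|\psi\|\to1$, we get $\varphi_{k-1}\to\psi$ after a choice of signs. The other coordinates of the representatives are constant on the components. Thus the two halves have diameters tending to $t$, and the other clusters have diameter $0$. The heavy edges carry almost all the volume, so $\bar\varepsilon\to t$ and the $k$-variance tends to zero.

For each small $\eta$, now connect the components by edges of weight $\zeta$. The eigenvalues and $\rho_k$ are continuous at $\zeta=0$. Since $\lambda_{k-1}<\lambda_k$, so are the distances between the representatives. If $\zeta$ tends to zero fast enough, all the limits above persist and $\liminf\rho_k/\Lambda\ge1/(1-t)$. The opposite inequality follows from Theorem 3.1. □

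Consequently, for every $k\ge2$ and $0<t<1$, the supremum of $\rho_k/\Lambda$ over connected graphs having a $k$-partition with $\varepsilon\le t$ is exactly $1/(1-t)$. For $t=1$ it is infinite. The examples also show that a small $k$-variance alone does not bound $\rho_k/\Lambda$.

## 4. The quotient graph and the individual eigenvalues

Put $\tau=\lambda_{k-1}$ and $\delta=\sqrt{\lambda_{k-1}/\lambda_k}\le1$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every connected $G$ and every $k$-partition with $\varepsilon<1$,*

$$\lambda_j\le\mu_j\le\frac{1+C\min\{\varepsilon,\delta\}}{1-\varepsilon}\,\lambda_j\qquad(j=1,\dots,k-1).$$

*If $\varepsilon<1/105$, then also $\mu_j\le\lambda_j/(1-105\varepsilon)$.*

We shall show that $J$ cannot increase the energy of any function by much. This takes three lemmas. The first is a Poincaré inequality for the partition, and it holds even if the clusters induce disconnected subgraphs. Its proof is a variant of the truncation method for passing from weak to strong inequalities (see [2]), with oscillating functions in place of truncations.

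**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ such that, if $\varepsilon\le1$, every real function $f$ satisfies*

$$\lambda_k\|f-Jf\|^2\le C_1\mathcal E(f).$$

*Proof.* We work with complex-valued functions. The operator $K=I-RJ$ vanishes on $\mathcal H$, and $Kg=(g-Jg)-(RJg-Jg)$. By (2.5), its norm on $L_q$ is at most $2+\gamma<4$ for $2\le q\le\infty$.

The matrix $T=\exp(-5L/\lambda_k)$ is stochastic and self-adjoint, and it leaves $\mathcal H$ invariant. Hence

$$KT=KT(I-\Pi)=KTK.$$

So $KT$ has norm at most $4e^{-5}$ on $L_2$ and at most $4$ on $L_\infty$. By the Riesz–Thorin theorem, its norm on $L_4$ is at most $4e^{-5/2}<1/2$. The identity $Kg=K(g-Tg)+KT\,Kg$ now gives

$$\|Kg\|_4\le8\|g-Tg\|_4.\tag{4.1}$$

Let $X$ be a random vertex with distribution $(d_i)$. Given $X$, draw $X'$ from the cluster of $X$ with probabilities proportional to the degrees, and draw $Y$ from row $X$ of $T$. If $|g|=1$ everywhere, then $g=RJg+Kg$ and (2.5) imply

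$$|g(X)-g(X')|\le\gamma+|Kg(X)|+|Kg(X')|.$$

Both $X$ and $X'$ have distribution $(d_i)$. So by (4.1) and Jensen's inequality,

$$\mathrm E\big(|g(X)-g(X')|-\gamma\big)_+^4\le(2\|Kg\|_4)^4\le16^4\,\mathrm E|g(X)-g(Y)|^4.$$

Take $g=\exp(2\mathrm isf)$ with $s>0$. Writing $U=|f(X)-f(X')|$ and $U'=|f(X)-f(Y)|$, we obtain

$$\mathrm E\big(|\sin sU|-1/\sqrt3\big)_+^4\le16^4\,\mathrm E\sin^4sU'.$$

Integration with respect to $s^{-3}ds$ over $(0,\infty)$ gives $I_1\,\mathrm EU^2\le16^4I_2\,\mathrm EU'^2$, where

$$I_1=\int_0^\infty\big(|\sin u|-1/\sqrt3\big)_+^4\frac{du}{u^3}>0,\qquad I_2=\int_0^\infty\sin^4u\,\frac{du}{u^3}<\infty.$$

Finally, $\mathrm EU^2=2\|f-Jf\|^2$ and $\mathrm EU'^2=2\langle f,f-Tf\rangle\le10\,\mathcal E(f)/\lambda_k$. □

Split $L=L_{\rm in}+L_{\rm out}$ according to the intra-cluster and inter-cluster edges, keeping the original degrees. Thus, for $i\in V_a$,

$$L_{\rm in}f(i)=\frac1{d_i}\sum_{j\in V_a}w_{ij}(f(i)-f(j)).$$

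The corresponding quadratic forms are $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$. Put $\beta(i)=w(\{i\},V\setminus V_a)/d_i$ for $i\in V_a$.

For $\sigma>0$ let $\Gamma_\sigma=(\sigma I+L_{\rm in})^{-1}$. This operator is positive definite, acts on each cluster separately and commutes with $J$. The matrix $\sigma\Gamma_\sigma$ is stochastic. In particular,

$$|\Gamma_\sigma L_{\rm in}f|=|f-\sigma\Gamma_\sigma f|\le\operatorname{osc}_af\quad\text{on }V_a.\tag{4.2}$$

The next lemma controls a function at the endpoints of the inter-cluster edges. The step from (4.3) to (4.4) is the finite form of a familiar argument for Kato class potentials (see [1]).

**Lemma 4.3.** *If $\varepsilon<1$ and $\sigma>0$, then*

$$0\le\Gamma_\sigma\beta\le\kappa_\sigma:=\frac{\varepsilon/2+2\tau/\sigma}{1-\varepsilon},\tag{4.3}$$

*and every real function $f$ satisfies*

$$\mathcal E_{\rm out}(f)\le2\kappa_\sigma\big(\mathcal E_{\rm in}(f)+\sigma\|f\|^2\big).\tag{4.4}$$

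*Proof.* Fix $a$. For $h\in\mathcal H$, let $M(h)$ be the step function equal to $\min_{V_a}h$ on $V_a$ and to $\max_{V_c}h$ on $V_c$ for $c\ne a$. We first find an $h$ with $M(h)=\chi_a$.

Consider the continuous map $\Psi(h)=R(\chi_a+Jh-M(h))$ of $\mathcal H$ into itself. If $h=t\Psi(h)$ with $0\le t\le1$, then applying $J$ gives

$$(1-t)Jh+tM(h)=t\chi_a.$$

On each cluster, the left side lies between the minimum and the maximum of $h$. By (2.2), $\|h-t\chi_a\|_\infty\le\varepsilon\operatorname{sd}(h)$. Hence $\operatorname{sd}(h)\le\operatorname{sd}(\chi_a)+\varepsilon\operatorname{sd}(h)$, that is,

$$\operatorname{sd}(h)\le\frac{\sqrt{p_a(1-p_a)}}{1-\varepsilon}.\tag{4.5}$$

So the solutions of $h=t\Psi(h)$, $0\le t\le1$, form a bounded set. By Schaefer's theorem [16], a continuous self-map of a finite-dimensional normed space with this property has a fixed point. The fixed point $h$ satisfies $M(h)=\chi_a$ and (4.5).

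This $h$ is at least $1$ on $V_a$ and at most $0$ elsewhere. Therefore

$$\beta\le L_{\rm out}h=Lh-L_{\rm in}h\quad\text{on }V_a.\tag{4.6}$$

By (2.2) and (4.5), $\operatorname{osc}_ah\le\varepsilon/(2(1-\varepsilon))$. Further, $Lh\in\mathcal H$ and $\|Lh\|\le\tau\operatorname{sd}(h)$. The mean of $Lh$ on $V_a$ has absolute value at most $\|Lh\|/\sqrt{p_a}$. Thus, on $V_a$,

$$|Lh|\le\big(p_a^{-1/2}+\varepsilon\big)\tau\operatorname{sd}(h)\le\frac{2\tau}{1-\varepsilon}.$$

Applying $\Gamma_\sigma$ to (4.6) and using (4.2) proves (4.3).

Let $B=\operatorname{diag}(\beta)$. The nonnegative matrix $\Gamma_\sigma B$ has row sums at most $\kappa_\sigma$, and it is similar to the self-adjoint operator $\Gamma_\sigma^{1/2}B\Gamma_\sigma^{1/2}$. Hence $\langle Bf,f\rangle\le\kappa_\sigma\langle\Gamma_\sigma^{-1}f,f\rangle$. Since $\mathcal E_{\rm out}(f)\le2\langle Bf,f\rangle$, (4.4) follows. □

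These two lemmas will give the estimate involving $\delta$. To get a factor tending to $1$ without a spectral gap, we need a strengthened Cauchy–Schwarz inequality of the kind used in multilevel methods [8].

**Lemma 4.4.** *If $\varepsilon\le1/2$, $z\in\mathcal S$ and $Je=0$, then*

$$\mathcal E(z,e)^2\le104\,\varepsilon\,\mathcal E(z)\,\mathcal E(e).$$

*Proof.* Write $\Gamma=\Gamma_\tau$ and $\Gamma'=(I-J)\Gamma$, and note that $\kappa_\tau\le9/2$. We first show that

$$\|\Gamma'Ly\|_\infty\le25\varepsilon\qquad(y\in\mathcal S,\ \|y\|_\infty\le1).\tag{4.7}$$

Put $h=Ry$ and $r=h-y$, so that $Ly=Lh-L_{\rm in}r-L_{\rm out}r$. By (2.2) and (2.5), $\operatorname{osc}_aLh\le\tau\gamma\varepsilon$ and $|L_{\rm out}r|\le2\gamma\varepsilon\beta$. Using that $\tau\Gamma$ is stochastic, then (4.2), then (4.3), we get

$$\operatorname{osc}_a\Gamma Lh\le\gamma\varepsilon,\qquad \|\Gamma L_{\rm in}r\|_\infty\le\gamma\varepsilon,\qquad \|\Gamma L_{\rm out}r\|_\infty\le9\gamma\varepsilon.$$

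So $\operatorname{osc}_a\Gamma Ly\le21\gamma\varepsilon\le25\varepsilon$ for every $a$, which implies (4.7).

Next we apply the Schur test on each cluster. Fix $a$. For $b\ne a$ let $q_b(i)=w(\{i\},V_b)/d_i$ on $V_a$ and $q_b=0$ elsewhere. Then $\|q_b\|_1=w(V_a,V_b)$. Consider the symmetric matrix $m_{bc}=\langle q_b,\Gamma'q_c\rangle$, where $b,c\ne a$.

For arbitrary signs $\xi_c$, the step function $y=-\sum_{c\ne a}\xi_c\chi_c$ satisfies $Ly=\sum_c\xi_cq_c$ on $V_a$. As $\Gamma'$ acts on each cluster separately, (4.7) gives

$$\sum_c\xi_cm_{bc}=\langle q_b,\Gamma'Ly\rangle\le25\varepsilon\,w(V_a,V_b).$$

Hence $\sum_c|m_{bc}|\le25\varepsilon\,w(V_a,V_b)$.

Let $z_b$ be the value of $z$ on $V_b$. On $V_a$ we have $Lz=\sum_b(z_a-z_b)q_b$. The contribution of $V_a$ to $\langle Lz,\Gamma'Lz\rangle$ is therefore

$$\sum_{b,c}m_{bc}(z_a-z_b)(z_a-z_c)\le25\varepsilon\sum_bw(V_a,V_b)(z_a-z_b)^2.$$

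Summing over $a$ yields $\langle Lz,\Gamma'Lz\rangle\le50\varepsilon\,\mathcal E(z)$. Since $\mathcal E(z,e)=\langle(I-J)Lz,e\rangle$, the Cauchy–Schwarz inequality gives

$$\mathcal E(z,e)^2\le\langle Lz,\Gamma'Lz\rangle\langle\Gamma^{-1}e,e\rangle\le50\varepsilon\,\mathcal E(z)\big(\mathcal E_{\rm in}(e)+\tau\|e\|^2\big).\tag{4.8}$$

By (2.4), $\|\Pi e\|^2=\langle e,(I-J)\Pi e\rangle\le\frac14\|e\|\,\|\Pi e\|$. Thus

$$\mathcal E(e)\ge\lambda_k\|e-\Pi e\|^2\ge\tfrac{15}{16}\tau\|e\|^2.$$

The last factor in (4.8) is therefore at most $\frac{31}{15}\mathcal E(e)$, and the lemma follows. □

*Proof of Theorem 4.1. Lower bound.* This is the Courant–Fischer principle for the subspace $\mathcal S$.

*Upper bound.* Let $f$ be any real function, and put $z=Jf$ and $e=f-z$. We have $\mathcal E(z)=\mathcal E_{\rm out}(z)$ and $\mathcal E_{\rm in}(e)=\mathcal E_{\rm in}(f)$. By the triangle inequality and (4.4),

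$$\sqrt{\mathcal E(z)}\le\sqrt{\mathcal E_{\rm out}(f)}+\sqrt{2\kappa_\sigma}\sqrt{\mathcal E_{\rm in}(f)+\sigma\|e\|^2}.$$

Hence, by the Cauchy–Schwarz inequality,

$$\mathcal E(z)\le(1+2\kappa_\sigma)\big(\mathcal E(f)+\sigma\|e\|^2\big).$$

Choose $\sigma=\sqrt{\tau\lambda_k}$. Then $1+2\kappa_\sigma=(1+4\delta)/(1-\varepsilon)$, and Lemma 4.2 gives $\sigma\|e\|^2\le C_1\delta\,\mathcal E(f)$. With $C_2=4+5C_1$ we obtain

$$\mathcal E(Jf)\le\frac{1+C_2\delta}{1-\varepsilon}\,\mathcal E(f).\tag{4.9}$$

If $\varepsilon\le1/2$, Lemma 4.4 gives $2|\mathcal E(z,e)|\le104\varepsilon\,\mathcal E(z)+\mathcal E(e)$, so

$$\mathcal E(f)=\mathcal E(z)+2\mathcal E(z,e)+\mathcal E(e)\ge(1-104\varepsilon)\,\mathcal E(Jf).\tag{4.10}$$

For $\varepsilon\le1/208$ this implies $\mathcal E(Jf)\le(1+208\varepsilon)\mathcal E(f)$. For larger $\varepsilon$ we have $\delta\le208\varepsilon$. Combining these facts with (4.9), and writing $\omega=\min\{\varepsilon,\delta\}$, we get in all cases

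$$\mathcal E(Jf)\le\frac{1+208C_2\,\omega}{1-\varepsilon}\,\mathcal E(f).\tag{4.11}$$

Now let $f$ belong to the span of $\varphi_0,\dots,\varphi_j$, where $j<k$. Then $\mathcal E(f)\le\lambda_j\|f\|^2$. By (2.4) and Lemma 4.2,

$$\|Jf\|^2\ge(1-u)\|f\|^2,\qquad u=\min\{\varepsilon^2/4,\ C_1\delta^2\}\le\min\{1/4,\ C_1\omega\}.$$

The functions $Jf$ thus form a $(j+1)$-dimensional subspace of $\mathcal S$. The Courant–Fischer principle and (4.11) yield

$$\mu_j\le\frac{(1+208C_2\,\omega)(1+2C_1\omega)}{1-\varepsilon}\,\lambda_j.$$

As $\omega\le1$, this is the first assertion. Using (4.10) instead of (4.11), together with $(1-104\varepsilon)(1-\varepsilon^2/4)\ge1-105\varepsilon$, gives the second. □

The two theorems can be restated for contingency tables. As in [5], regard $\mathbf W$ as the symmetric joint distribution of categorical variables $X$ and $Y$, with canonical correlations $r_j=1-\lambda_j$. Merging the categories according to $P_k$ gives a $k\times k$ table with canonical correlations $r_j'=1-\mu_j$.

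**Corollary 4.5.** *If $\varepsilon<1$, then*

$$\sum_{j=1}^{k-1}(1-r_j)\le\sum_{a=1}^k\mathrm P(Y\notin V_a\mid X\in V_a)\le\frac1{1-\varepsilon}\sum_{j=1}^{k-1}(1-r_j),$$

*and, for $j=1,\dots,k-1$,*

$$1-r_j\le1-r_j'\le\frac{1+C\varepsilon}{1-\varepsilon}\,(1-r_j).$$

*Proof.* The sum of the conditional probabilities is $\rho(P_k)$ by (2.1). Apply Theorems 3.1 and 4.1. □

Since $\max_j\mu_j/\lambda_j\ge\rho_k/\Lambda$, Proposition 3.2 shows that the factor $1/(1-\varepsilon)$ in Theorem 4.1 is necessary. The bound is therefore asymptotically exact as $\delta\to0$. Without a gap, the worst relative error $\mu_j/\lambda_j-1$ has the exact order $\varepsilon/(1-\varepsilon)$. The constant $C$ produced by the proof is large. For $k=2$, Theorem 3.1 allows $C=0$; we do not know whether this is so for all $k$.

In contrast with Theorem 3.1, the maximum diameter in Theorem 4.1 cannot be replaced by $\bar\varepsilon$. Take $k=3$ and the six-vertex path with weights proportional to $1,\eta,\zeta,\eta,1$, divided into three consecutive pairs. The eigenfunctions of a symmetric path are alternately even and odd. As $\zeta\to0$ with $\eta$ fixed, up to signs,

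$$\varphi_1\to(1,1,1,-1,-1,-1),\qquad \varphi_2\to\sqrt{2/\eta}\,(-\eta,0,1,1,0,-\eta).$$

The limiting diameters are $\sqrt{2\eta}$, $2$ and $\sqrt{2\eta}$, so the limit of $\bar\varepsilon^2$ is at most $4\eta$. Yet $\lambda_1\to0$, while $\mu_1$ has a positive limit because the quotient graph remains connected. Thus the average diameter controls the sum of the eigenvalues, but control of each eigenvalue requires a condition on every cluster.

## References

[1] Aizenman, M., Simon, B., Brownian motion and Harnack inequality for Schrödinger operators, Comm. Pure Appl. Math. 35 (1982), 209-273.

[2] Bakry, D., Coulhon, T., Ledoux, M., Saloff-Coste, L., Sobolev inequalities in disguise, Indiana Univ. Math. J. 44 (1995), 1033-1074.

[3] Bhatia, R., Davis, C., A better bound on the variance, Amer. Math. Monthly 107 (2000), 353-357.

[4] Bolla, M., Modularity spectra, eigen-subspaces, and structure of weighted graphs, arXiv:1301.5254 (2013).

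[5] Bolla, M., Molnár-Sáska, G., Isoperimetric properties of weighted graphs related to the Laplacian spectrum and canonical correlations, Studia Sci. Math. Hungar. 39 (2002), 425-441.

[6] Deuflhard, P., Weber, M., Robust Perron cluster analysis in conformation dynamics, Linear Algebra Appl. 398 (2005), 161-184.

[7] Djurdjevac, N., Sarich, M., Schütte, C., Estimating the eigenvalue error of Markov state models, Multiscale Model. Simul. 10 (2012), 61-81.

[8] Eijkhout, V., Vassilevski, P., The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods, SIAM Review 33 (1991), 405-419.

[9] Haemers, W.H., Interlacing eigenvalues and graphs, Linear Algebra Appl. 226-228 (1995), 593-616.

[10] Huisinga, W., Schmidt, B., Metastability and dominant eigenvalues of transfer operators, New Algorithms for Macromolecular Simulation, Springer (2006), 167-182.

[11] Kwok, T.C., Lau, L.C., Lee, Y.T., Oveis Gharan, S., Trevisan, L., Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, Proc. 45th ACM STOC (2013), 11-20.

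[12] Lee, J.R., Oveis Gharan, S., Trevisan, L., Multiway spectral partitioning and higher-order Cheeger inequalities, J. ACM 61 (2014), Article 37.

[13] Li, Y., A sharp higher-order Cheeger inequality, arXiv:2609.35369 (2026).

[14] Louis, A., Raghavendra, P., Tetali, P., Vempala, S., Many sparse cuts via higher eigenvalues, Proc. 44th ACM STOC (2012), 1131-1140.

[15] Loukas, A., Graph reduction with spectral and cut guarantees, J. Mach. Learn. Res. 20 (2019), Paper 116.

[16] Schaefer, H., Über die Methode der a priori-Schranken, Math. Ann. 129 (1955), 415-416.
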